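\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\newcommand{\re}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\dv}{\operatorname{div}_{\xi}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{ass}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{algorithm}[theorem]{Algorithm}
\numberwithin{equation}{section}

\begin{document}

\title{Semidefinite Programs of Polylogarithmic Size for Nonconvex Two-Stage Stochastic Programs: A Rational Lower Approximation Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies certified global lower bounds for two-stage stochastic programs with polynomial data, bounded variables and continuously distributed uncertainty. We replace polynomial lower approximations of the recourse function by rational ones that have prescribed denominators and an expectation known in closed form. This gives an explicit hierarchy of semidefinite programs whose size is polynomial in the level $k$. For every feasible instance with rational coefficients, we prove that the error is at most $\exp(-k^{\alpha})$ for some $\alpha>0$ and all large $k$. The global optimal value is therefore certified to accuracy $\eps$ by a semidefinite program of size polynomial in $\log(1/\eps)$. No continuity of the recourse function, relatively complete recourse, constraint qualification or nondegeneracy of minimizers is assumed. The lower approximations have degree $O(\log^2(1/\eps))$, and this order is optimal. Polynomial lower approximations can require degree $\Omega(\eps^{-1/2})$, even when they are corrected by all valid polynomial Stokes identities.
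\end{abstract}

\noindent{\bf Keywords:} two-stage stochastic programs, polynomial optimization, rational approximation, Positivstellensatz, convergence rates

\noindent{\bf MSC Classification:} 90C23, 90C15, 41A20, 14P10

\section{Introduction}

In a two-stage stochastic program (SP), a decision $x$ is fixed, a random vector $\xi$ with law $\mu$ is observed, and a second decision $y$ is then taken. We consider
\begin{equation}\label{eq:sp}
f^*\coloneqq\inf_{x\in X}\ f(x),\qquad f(x)\coloneqq f_1(x)+\mathbb{E}_{\mu}[f_2(x,\xi)],
\end{equation}
with the recourse function
\begin{equation}\label{eq:rec}
f_2(x,\xi)\coloneqq\min\{F(x,y,\xi):\ y\in Y(x,\xi)\},
\end{equation}
which is $+\infty$ if $Y(x,\xi)$ is empty. Here $x\in\re^{n_1}$, $y\in\re^{n_2}$ and $\xi\in S\subseteq\re^{n_0}$. Write $w=(x,y,\xi)\in\re^n$, and collect all constraints in
\[
K\coloneqq\{w:\ x\in X,\ \xi\in S,\ y\in Y(x,\xi)\}=\{w:\ g_1(w)\ge0,\ldots,g_m(w)\ge0\}.
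\]

\begin{ass}\label{ass}
The functions $f_1,F,g_1,\ldots,g_m$ are polynomials with rational coefficients, $g_1=R_0^2-\|w\|^2$ for an integer $R_0\ge1$, and $f^*<+\infty$. The measure $\mu$ is uniform on $S=[0,1]^{n_0}$, where $n_0\ge1$.
\end{ass}

Integer variables are allowed in both stages, since they can be described by polynomial constraints. Polynomial densities on compact basic semialgebraic sets, which may depend on $x$, reduce to the uniform case; see Section~\ref{ssc:dens}.

Decomposition methods for nonconvex problems of this form, such as \cite{LiCui}, compute stationary points. To bound $f^*$ globally, Zhong, Cui and Nie \cite{ZCN} compute a polynomial $p\le f_2$ by sum-of-squares (SOS) programming and then minimize $f_1+\mathbb{E}_\mu[p]$. As in Lasserre's joint+marginal method \cite{Las10}, the polynomials converge to $f_2$ in $\mc{L}^1$. The method needs no scenarios. However, $\mc{L}^1$ convergence does not by itself control the optimal value, and \cite{ZCN} gives no rate. More efficient lower approximations and decision-dependent distributions are named there as directions for future work.

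The general convergence rates known for related hierarchies are powers of the level $k$. For deterministic problems, the worst-case error of Putinar's hierarchy is $\Theta(\log^4k/k^2)$, and it is $\Theta(k^{-4})$ under the linear independence constraint qualification \cite{Opt26}. Power rates for parametric problems and generalized moment problems are given in \cite{ZOK,STL}. For volume computation, Lasserre \cite{Las17} introduced redundant constraints from Stokes' theorem; these are analyzed in \cite{TLH,STL}, and quasi-homogeneous sublevel sets are treated in \cite{HL26}. Exponential convergence is known for trigonometric polynomials with nondegenerate minimizers \cite{BachRudi}. Outside the SOS framework, a cost polynomial in $\log(1/\eps)$ is known for a single semialgebraic volume \cite{LMS} and for classes of linear two-stage SPs of fixed dimensions \cite{Buch}. Problem \eqref{eq:sp} combines an implicit and possibly discontinuous integrand, a transcendental objective, and minimizers that may lie at singular points of that objective.

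The goal of this paper is a hierarchy that reaches accuracy $\eps$ at size polynomial in $\log(1/\eps)$ on every instance. Put
\[
G\coloneqq f_1+F,\qquad Q(x,\xi)\coloneqq\min\{G(x,y,\xi):\ (x,y,\xi)\in K\},
\]
so that $f=\mathbb{E}_\mu[Q]$ on $X$. We use lower approximations of $Q$ of the form
\begin{equation}\label{eq:form}
p(x)+\dv V(x,\xi),\qquad V_i=0\ \text{ whenever }\ \xi_i\in\{0,1\},
\end{equation}
where $p$ and $V$ are rational functions without real poles. The expectation of \eqref{eq:form} is $p(x)$, so nothing has to be integrated. Once the denominators are prescribed, the search for the numerators is convex. Our results are as follows.
\begin{itemize}
\item[(a)] Every instance has a lower approximation \eqref{eq:form} of degree $O(\log^2(1/\eps))$ with $p\ge f^*-\eps$ on $X$ (Theorem~\ref{thm:approx}).
\item[(b)] One explicit sequence of denominators, depending only on the number of variables, works for all instances. It yields an SOS proof of a lower bound within $\eps$ of $f^*$, found by semidefinite programming, whose degree is polynomial in $\log(1/\eps)$ (Theorem~\ref{thm:main}). This is the main result.
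\item[(c)] Denominators are necessary. On a simple instance, polynomial certificates need degree $\Omega(\eps^{-1/2})$, whichever polynomial Stokes identities are added. The order in (a) cannot be improved (Examples~\ref{ex:poly} and~\ref{ex:rat}).
\end{itemize}
These statements concern the dependence on $\eps$ for a fixed instance. The constants, and the exponent in (b), depend on the instance and are not estimated. Polynomial dependence on the dimension should not be expected, since linear two-stage SPs are already \#P-hard \cite{HKW}.

Several ideas are borrowed. Exponentially clustered poles go back to Newman \cite{Newman}; they are used for corner singularities in \cite{GT} and for curves of singularities in \cite{BHH}. Our decomposition into polylogarithmically many analytic pieces is in the spirit of Binyamini and Novikov \cite{BN}. The divergence in \eqref{eq:form} is dual to the Stokes constraints of \cite{Las17}. Prescribed SOS denominators appear in \cite{Reznick}, and the truncation of nonpolynomial sums of squares in \cite{BachRudi}. The main new tool is Proposition~\ref{prop:crit}, which turns approximate local analytic certificates into one exact certificate with prescribed denominators.

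Section~\ref{sc:approx} constructs the lower approximations. Section~\ref{sc:alg} defines the hierarchy and states the main theorem, which is proved in Section~\ref{sc:sos}. Section~\ref{sc:ex} gives the lower bounds, and Section~\ref{sc:con} concludes.

\section*{Notation and Preliminaries}

The symbols $\|\cdot\|$ and $|\cdot|$ denote the Euclidean and maximum norms. We set $g_0=1$, and $\Sigma[x]_{2k}$ is the cone of SOS polynomials in $x$ of degree at most $2k$. Throughout, $N$ is a sufficiently large integer. Constants $C$ and those in $O(\cdot)$ do not depend on $N$, and $\poly$ denotes a quantity bounded by $N^C$. A polynomial has \emph{polynomial size} if its degree is $\poly$ and its coefficients are at most $2^{\poly}$ in absolute value.

We use an auxiliary parameter $\tau$ and write $u=(\tau,w)\in\re^\ell$. The general lemmas will also be applied with $x$ or $(x,\xi)$ in place of $w$. With $R=R_0+2$, let
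\[
B\coloneqq[0,1]\times\{|w|\le R+1\},\qquad
\Omega_N\coloneqq[2^{-N-1},2^{-N+1}]\times\{|w|\le R\}.
\]

A \emph{family} is a finite set $\mc{H}\subset\Z[u]\setminus\{0\}$ that contains $\tau$. Suppose no member of $\mc{H}$ vanishes at $u_0$. Define
\[
\mathbf v(u)\coloneqq\big(h(u)/h(u_0)-1\big)_{h\in\mc{H}},\qquad
U(u_0,\eta)\coloneqq\{u\in\re^\ell:\ |\mathbf v(u)|\le\eta\}.
\]
A function is \emph{$(\eta,L)$-analytic at $u_0$} if it equals $a(\mathbf v(u))$ on $U(u_0,\eta)$, where $a$ is holomorphic, bounded by $L$, and real at real points on the open polydisc of radius $2\eta$. This property survives if $\eta$ is decreased or $\mc{H}$ is enlarged. A point $u_0=(2^{-N},w_0)$ is \emph{good} for $\mc{H}$ if $|w_0|\le R-1$ and $|h(u_0)|\ge\exp(-2^N)$ for all $h\in\mc{H}$.

We need resolution of singularities \cite{Hironaka} in the following form. Let $\mc{G}$ be a family and $\Delta$ the product of its members. There is a proper birational morphism $\pi$ from a smooth variety over $\Q$ to affine $\ell$-space, which is an isomorphism over $\{\Delta\ne0\}$, such that $\Delta\circ\pi$ has simple normal crossings. Thus each real point $o$ of this variety lies in an affine chart whose coordinate ring is generated by nonzero functions $z_1,\ldots,z_{\ell'}\in\Q(u)$ with two properties. First, $z'=(z_1,\ldots,z_\ell)$ are local coordinates at $o$. Second, each member of $\mc{G}$ is near $o$ a unit times a monomial in $z_1,\ldots,z_r$, where these $r$ coordinates vanish at $o$.

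We identify $o$ with its coordinate vector. On the chart $u=\pi(z)$ is a polynomial map, and near $o$ we also have $u=\tilde\pi(z')$ with $\tilde\pi$ analytic. Choose $\rho=\rho(o)>0$ so small that this holds at all points of the chart with $|z-o|\le\rho$. We also require that the finitely many power series attached to $o$ in the arguments below converge, and that the units have no zeros, on the polydisc of radius $4\rho$. By properness, finitely many sets $\{|z-o|<\rho/4\}$ cover the real preimage of $B$.

In each of these charts write $z_i=h_i/h_i'$ with $h_i,h_i'\in\Z[u]$. Let $\mc{G}^+$ be the family consisting of $\mc{G}$ and all the $h_i,h_i'$. If no member of $\mc{G}^+$ vanishes at $u$, then $z(u)$ is the preimage of $u$ in every chart.

\section{Rational Lower Approximations of Recourse Functions}\label{sc:approx}

\subsection{Penalization}

Let $t_-=\max\{-t,0\}$. For $0<\tau\le1$ define
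\[
G_\tau\coloneqq G+\tau^{-2}\sum_{i=1}^m(g_i)_-^3,\qquad
Q_\tau(x,\xi)\coloneqq\min_{|y|\le R}G_\tau(x,y,\xi).
\]
The function $Q_\tau$ is semialgebraic in $(\tau,x,\xi)$ and satisfies $Q_\tau\le Q$. On bounded sets, its size and its Lipschitz constant in $(x,\xi)$ are $O(\tau^{-2})$. It need not converge uniformly to $Q$, but the optimal values converge at a power rate.

\begin{lemma}\label{lem:pen}
There is $a>0$ such that $\mathbb{E}_\mu[Q_\tau(x,\xi)]\ge f^*-\tau^a$ for all $|x|\le R$ and all small $\tau$.
\end{lemma}

\begin{proof}
For $A\subseteq S$ let $r(A)$ be the supremum of the radii of open balls in $A$, with $r(A)=0$ if there are none. If $A$ ranges over a semialgebraic family of sets, then
\begin{equation}\label{eq:tube}
C^{-1}r(A)^{n_0}\le\mu(A)\le C\,r(A).
\end{equation}
Indeed, $A$ lies within distance $r(A)$ of its boundary. The boundary lies in a hypersurface of bounded degree, and the $r$-neighborhood of such a hypersurface has volume $O(r)$ in $S$ \cite{Wongkew}.

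Let $X_0$ be the set of $x$ with $Q(x,\xi)<\infty$ for all $\xi\in S$. Since $K$ is compact, the set $\{\xi:Q(x,\xi)<\infty\}$ is closed. Hence $f(x)<\infty$ exactly on $X_0$, and $X_0\neq\emptyset$. Put
\[
X_\tau\coloneqq\big\{|x|\le R:\ r(\{\xi\in S:Q_\tau(x,\xi)>1/\tau\})\le\tau^{1/(2n_0)}\big\}.
\]
The functions $Q_\tau$ are uniformly bounded below on the sets considered. By \eqref{eq:tube}, $\mathbb{E}_\mu[Q_\tau]\ge C^{-1}\tau^{-1/2}-C$ outside $X_\tau$, so only $x\in X_\tau$ matters. For small $\tau$ we have $X_0\subseteq X_\tau$, and we define
\[
d(\tau)\coloneqq\sup_{x\in X_\tau}\inf\big\{\eps>0:\ \exists x'\in X_0,\ r(\{\xi\in S:Q_\tau(x,\xi)<Q(x',\xi)-\eps\})\le\eps\big\}.
\]

We claim that $d(\tau)\to0$. Let $\tau_j\to0$ and $x_j\in X_{\tau_j}$ with $x_j\to x'$. If $Q(x',\xi_0)=\infty$ for some $\xi_0\in S$, then $Q_{\tau_j}(x_j,\cdot)\ge C^{-1}\tau_j^{-2}-C$ on a fixed ball in $S$. This contradicts $x_j\in X_{\tau_j}$, so $x'\in X_0$. Compactness gives $\liminf_jQ_{\tau_j}(x_j,\xi)\ge Q(x',\xi)$ for every $\xi\in S$. Thus, for fixed $\eps$, the set in the definition of $d$ has measure tending to zero. The claim follows from \eqref{eq:tube}.

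The function $d$ is semialgebraic, so $d(\tau)<\tau^{2a}$ for some $a>0$ and all small $\tau$. Since $Q$ is bounded on $X_0\times S$, \eqref{eq:tube} gives for each $x\in X_\tau$ a point $x'\in X_0$ with $\mathbb{E}_\mu[Q_\tau(x,\xi)]\ge f(x')-C\tau^{2a}$.
\end{proof}

\subsection{Local structure of parametric integrals}

An \emph{integral function} is a function of the form
\[
\psi(u)=\tau^{-e}\int_{[0,1]^{d}}\chi(u,t)\,{\tt d}t,
\]
where $e,d\ge0$ are integers and $\chi$ is bounded and semialgebraic over $\Q$. Only the values on $B$ will matter in the applications, so $\chi$ can always be set to zero outside $B$.

\begin{lemma}\label{lem:period}
Let $\psi$ be an integral function with $e=0$. There is a nonzero $\Delta_0\in\Z[u]$ with the following property. For any resolution of a family containing $\Delta_0$, near each real point $o$ and on each orthant of $(z_1,\ldots,z_r)$, there is a finite expansion
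\begin{equation}\label{eq:nilsson}
\psi(\tilde\pi(z'))=\sum_{\alpha,\beta}A_{\alpha\beta}(z')\prod_{i=1}^r|z_i|^{\alpha_i}(\log|z_i|)^{\beta_i}.
\end{equation}
Here the $\alpha_i\ge0$ are rational, the $\beta_i\ge0$ are integers, and the $A_{\alpha\beta}$ are real analytic at $o$.
\end{lemma}

\begin{proof}
This is a form of the classical theorem of Nilsson and Leray \cite{Nilsson,Leray}. We deduce it from the regularity and monodromy theorems \cite{Deligne,Katz}. These say that, over a dense Zariski open subset of the base, the relative cohomology of an algebraic family of pairs is an algebraic vector bundle whose Gauss--Manin connection has regular singularities and quasi-unipotent local monodromy. (The case of pairs reduces to the smooth case by resolution and long exact sequences.)

The function $\psi$ is a difference of two functions of the form $\operatorname{vol}(W_u)$, where $W_u\subset\re^{d+1}$ is a bounded semialgebraic family of sets over $\Q$. Choose a nonzero integer polynomial $H$ such that $H(u,\cdot)$ vanishes on $\partial W_u$ for all $u$. Apply the theorems to the pairs $(\mathbb{C}^{d+1},\{H(u,\cdot)=0\})$, over a set $\{\Delta_0\ne0\}$ on which they form a topologically locally trivial family. The volume form is an algebraic section of the bundle. By Hardt's triviality theorem \cite{Hardt}, after multiplying $\Delta_0$ by another integer polynomial, the relative homology class of $W_u$ is locally constant for real $u$ with $\Delta_0(u)\neq0$.

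So $\operatorname{vol}(W_u)$ is the pairing of an algebraic section with a flat dual section. Along a normal crossing divisor such a pairing has an expansion \eqref{eq:nilsson} with rational exponents, and we may take real parts of the coefficients. Expand the $A_{\alpha\beta}$ in power series and collect equal terms. If a negative power of some $|z_i|$ remained, $\psi$ would be unbounded as $z_i\to0$ for generic values of the other coordinates. Since $\psi$ is bounded, we can take all $\alpha_i\ge0$.
\end{proof}

Part (a) of the next lemma is used for approximation. Part (b) will deal with degenerate first-stage minimizers.

\begin{lemma}\label{lem:local}
Given finitely many integral functions, there are a family $\mc{H}_0$, with product $\Pi$, and constants $\eta_0,C>0$ such that each given function $\psi$ has the following properties.
\begin{itemize}
\item[(a)] If $u_0=(\tau_0,w_0)\in B$ and $\Pi(u_0)\ne0$, then $\psi$ is $(\eta_0,L)$-analytic at $u_0$ with $L=C\tau_0^{-C}(1+|\log|\Pi(u_0)||)^C$.
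\item[(b)] Suppose $|\gamma|\le2^N$, $\psi\ge\gamma$ on $\Omega_N$, and $u_0$ is good for $\mc{H}_0$. Then
\[
\Big(\sum_ja_j^2\Big)(\psi-\gamma+2^{-N})=\lambda+\sum_jb_j^2\quad\text{on }U(u_0,\eta_0),
\]
where $2^{-CN}\le\lambda\le2^{CN}$, the sums have at most $C$ terms, and the $a_j,b_j$ are $(\eta_0,2^{CN})$-analytic at $u_0$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\mc{G}$ consist of $\tau$ and the polynomials $\Delta_0$ for the functions $\tau^e\psi$. Put $\mc{H}_0=\mc{G}^+$.

(a) Choose a chart in which $c=z(u_0)$ satisfies $|c-o|<\rho/4$. Then $|c_i|\ge|\Pi(u_0)|/C$ for all $i$. For $u\in U(u_0,\eta_0)$ we have $z_i(u)=c_i(1+v_i)$, where $v_i=(1+\mathbf v_{h_i})/(1+\mathbf v_{h_i'})-1=O(\eta_0)$. If $\eta_0$ is small, $z(u)$ lies within $\rho$ of $o$ and in the same orthant as $c$. Substitute this in \eqref{eq:nilsson}, and recall that $\tau$ is a monomial times a unit. With $c'=(c_1,\ldots,c_\ell)$ and $v=(v_1,\ldots,v_\ell)$, we obtain
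\begin{equation}\label{eq:finite}
\psi\big(\tilde\pi((c_i(1+v_i))_{i\le\ell})\big)=\sum_j\lambda_jA_j(c',v),\qquad
|\lambda_j|\le C\tau_0^{-C}(1+|\log|\Pi(u_0)||)^C.
\end{equation}
The finitely many functions $A_j$ depend only on $\psi$, the chart and the orthant. They are holomorphic near $\{|c'-o'|\le\rho/4,\ |v|\le\eta_1\}$ for a fixed $\eta_1>0$, where $o'$ denotes the first $\ell$ coordinates of $o$. This proves (a).

(b) Decrease $\eta_1$ so that, for good $u_0$, the real box $|v|\le\eta_1$ is mapped into $\Omega_N$. Include the constant $1$ among the $A_j$. At a good point, \eqref{eq:finite} then gives
\[
\psi-\gamma=2^{C_1N}A(\theta,v),
\]
where $A$ is a fixed analytic function. The parameter $\theta$ consists of $c'$ and the normalized coefficients, and lies in a fixed compact box. It belongs to the compact subanalytic set $\Theta$ of those parameters in the box for which $A(\theta,v)\ge0$ for all real $|v|\le\eta_1$. By the uniformization theorem \cite[Theorem 0.1]{BM}, $\Theta$ is the image of a compact real analytic manifold under an analytic map $\zeta\mapsto\theta(\zeta)$.

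Fix $\zeta_0$ on this manifold. The germ of $\hat A(\zeta,v)=A(\theta(\zeta),v)$ at $(\zeta_0,0)$ is nonnegative. We claim that, for some $q\ge1$, there is an identity of analytic germs in $(\zeta,v,\eps)$ of the form
\begin{equation}\label{eq:germ}
\Big(\sum_ja_j^2\Big)(\hat A+\eps^2)=\eps^{2q}+\sum_jb_j^2 .
\end{equation}
This is clear if $\hat A(\zeta_0,0)>0$. Otherwise add a variable $t$. Risler's real Nullstellensatz \cite{Risler} states that a germ vanishing on the real zero set of an ideal has an even power that lies in the ideal after a sum of squares is added. Since $\eps$ vanishes on the zero set of $t^2+\hat A+\eps^2$, some $\eps^{2q}+\sum_je_j^2$ is a multiple of this germ. By Weierstrass division, $e_j\equiv b_j+ta_j$ with $a_j,b_j$ independent of $t$. Uniqueness of the remainder gives \eqref{eq:germ}.

By compactness, finitely many identities \eqref{eq:germ} cover all $\zeta$. They hold, with uniformly bounded holomorphic functions, for $v$ and $\eps$ in a fixed polydisc. Take $\eps^2=2^{-N-C_1N}$, multiply by $2^{C_1N}$, and decrease $\eta_0$.
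\end{proof}

\subsection{Approximation with prescribed denominators}

We begin with a rational partition of unity in one variable. Fix an integer $C_0\ge2$. Let $\delta=2^{-L}$ and $\eta\le1/10$, where $L$ and $1/\eta$ are positive integers. Choose a set $\Lambda$ of $O(L/\eta)$ rational numbers $c$, of bit size $O(L+\log(1/\eta))$ and with $\delta\le|c|\le C_0$, such that the intervals $|t-c|\le\eta|c|/4$ cover $\{\delta\le|t|\le C_0\}$. For $c\in\Lambda\cup\{0\}$ put $I_c=\{t:q_c(t)\ge0\}$, where
\[
q_c(t)=\eta^2c^2-(t-c)^2\quad(c\in\Lambda),\qquad q_0(t)=(t^2-\delta^2)(t^2-C_0^2).
\]
For $c\in\Lambda$, let $j(c)\in\{0,\ldots,L\}$ be such that $2^{-j(c)}$ is closest to $|c|$.

\begin{lemma}\label{lem:pu}
For every $M\ge L$ there are nonnegative rational functions $\omega_c$ on $\re$, $c\in\Lambda\cup\{0\}$, with sum $1$, such that
\[
|\omega_c|+|\omega_c'|\le2^{-M}\ \text{ off }I_c,\qquad |\omega_c'|\le(M/\eta)^C/\delta\ \text{ on }\re .
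\]
They have a common denominator that is a product of $O(LM\eta^{-6})$ factors $t^2+4^{-j}$ with $0\le j\le L$.
\end{lemma}

\begin{proof}
Let $P(s)$ be the multiple of $\int_0^s(4t(1-t))^d\,{\tt d}t$ with $P(1)=1$. For a small constant $\kappa>0$, the function
\[
s_c(t)=\frac12+\kappa\,\frac{\eta^2c^2/4-(t-c)^2}{t^2+4^{-j(c)}}
\]
takes values in $[0,1]$ and has derivative $O(1/\delta)$. It is at least $1/2+\eta^2/C$ for $|t-c|\le\eta|c|/4$, and at most $1/2-\eta^2/C$ off $I_c$. On these two sets, $\theta_c=P(s_c)$ is within $Cd\,\delta^{-1}\exp(-d\eta^4/C)$ of $1$ and of $0$, respectively, in the $C^1$ norm. Order $\Lambda$ and put
\[
\omega_c=\theta_c\prod_{\tilde c<c}(1-\theta_{\tilde c})\quad(c\in\Lambda),\qquad \omega_0=\prod_{c\in\Lambda}(1-\theta_c).
\]
All assertions hold with $d=O(M\eta^{-5})$.
\end{proof}

A rational function of $u$ is called \emph{$\mc{G}$-rational} if its numerator has polynomial size and degree $O(N^2)$, and its denominator is a product of $O(N^2)$ factors $h^2+4^{-j}$ with $h\in\mc{G}$ and $0\le j=O(N)$.

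\begin{prop}\label{prop:rat}
Let $\psi$ be an integral function with $|\psi(\tau,w)-\psi(\tau,w')|\le C\tau^{-C}|w-w'|^{1/2}$ on $B\cap\{\tau>0\}$. For every $\kappa>0$ there is a family $\mc{G}$ such that, for all large $N$, some $\mc{G}$-rational function $r$ satisfies $|r-\psi|\le2^{-\kappa N}$ on $\Omega_N$.

Suppose also that on this set $\nabla_w\psi$ consists of integral functions and is $C\tau^{-C}$-Lipschitz in $w$. Then we can also have $|\nabla_w(r-\psi)|\le2^{-\kappa N}$ on $\Omega_N$.
\end{prop}

\begin{proof}
Apply Lemma~\ref{lem:local} to $\psi$, and in the second case also to the components of $\nabla_w\psi$. Let $\varphi$ be any of these functions. By Lemma~\ref{lem:local}(a) and Cauchy's estimates, there is an even integer $q$ such that $\Pi^q\varphi$ and its gradient are $O(\Pi^2)$ on $B$.

\emph{Step 1: for every $\kappa'$, the function $\Pi^q\varphi$ is within $2^{-\kappa'N}$ of an $\mc{H}_0$-rational function in $C^1(B)$.} Use Lemma~\ref{lem:pu} with $L=\lceil(\kappa'+1)N\rceil$, a fixed $\eta$ much smaller than $\eta_0$, and $C_0$ larger than all $|h|$ on $B$. For a tuple $\mathbf c=(c_h)_{h\in\mc{H}_0}$ with entries in $\Lambda\cup\{0\}$, put
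\[
\omega_{\mathbf c}=\prod_h\omega_{c_h}(h),\qquad B_{\mathbf c}=\{u\in B:\ h(u)\in I_{c_h}\text{ for all }h\}.
\]
There are $\poly$ tuples. If some $c_h=0$, or if $B_{\mathbf c}$ is empty, let $T_{\mathbf c}=0$. Otherwise pick $u_0\in B_{\mathbf c}$ and use the variables
\[
\nu_h=\frac{h-c_h}{c_h}\cdot\frac{c_h^2+4^{-j(c_h)}}{h^2+4^{-j(c_h)}} .
\]
They are uniformly bounded for real $h$, and $\nu_h=v+O(v^2)$ uniformly for small complex $v=h/c_h-1$. By Lemma~\ref{lem:local}(a), $\varphi$ agrees on $B_{\mathbf c}$ with a holomorphic function of $\nu$ that is bounded by $2^{O(N)}$ on the polydisc of radius $8\eta$. On $B_{\mathbf c}$ we have $|\nu|\le2\eta$. Hence a Taylor polynomial $T_{\mathbf c}$ in $\nu$ of degree $O(N)$ is within $\delta^2$ of $\varphi$ on $B_{\mathbf c}$, together with its gradient in $u$. On all of $B$, the function $T_{\mathbf c}$ and its gradient are at most $2^{O(N)}$.

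The approximant is $\Pi^q\sum_{\mathbf c}\omega_{\mathbf c}T_{\mathbf c}$, and its error is $\sum_{\mathbf c}\omega_{\mathbf c}\Pi^q(\varphi-T_{\mathbf c})$. On $B_{\mathbf c}$, the function $\Pi^q(\varphi-T_{\mathbf c})$ and its gradient are $O(\delta^2)$. When some $c_h=0$, this holds because $|\Pi|=O(\delta)$ there. So the term indexed by $\mathbf c$ has $C^1$ norm at most $\poly\cdot\delta$ on $B_{\mathbf c}$. Off $B_{\mathbf c}$ its $C^1$ norm is at most $2^{O(N)-M}$. Taking $M$ to be a large multiple of $N$ completes Step 1.

\emph{Step 2: removing the factor $\Pi^q$.} Let $d$ be the degree of $\Pi$ in $w$, and let $s=\tau^b$ for a large integer $b$. For $\mathbf a\in\{0,\ldots,d\}^{\ell-1}$ write $u_{\mathbf a}=(\tau,w+s\mathbf a)$. The maximum over this grid is a norm on polynomials of degree at most $d$. Applying this to $\mathbf a\mapsto\Pi(u_{\mathbf a})$, we get for small $\tau$
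\begin{equation}\label{eq:grid}
\max_{\mathbf a}|\Pi(u_{\mathbf a})|\ge\tau^Cs^d,\qquad
s\max_{\mathbf a}|\nabla_w\Pi(u_{\mathbf a})|\le C\max_{\mathbf a}|\Pi(u_{\mathbf a})|.
\end{equation}
The first bound comes from a coefficient of degree $d$, which is $s^d$ times a nonzero polynomial in $\tau$. Therefore $D=\sum_{\mathbf a}\Pi^q(u_{\mathbf a})\in\Z[u]$ is at least $2^{-O(N)}$ on $\Omega_N$. The weights $\Pi^q(u_{\mathbf a})/D$ are nonnegative, have sum $1$, and have $w$-gradients $O(1/s)$. Consequently
\[
\psi^\sharp(u)=D(u)^{-1}\sum_{\mathbf a}(\Pi^q\psi)(u_{\mathbf a})
\]
differs from $\psi$ by $O(\tau^{-C}s^{1/2})$.

In the second case, replace $\psi$ in the term indexed by $\mathbf a$ by $\psi-s\,\mathbf a^T\nabla_w\psi$. At $u_{\mathbf a}$, this function differs from $\psi(u)$ by $O(\tau^{-C}s^2)$. Where $\Pi(u_{\mathbf a})\ne0$, its $w$-gradient differs from $\nabla_w\psi(u)$ by $O(\tau^{-C}s)$. Thus $\psi^\sharp-\psi$ and its $w$-gradient are $O(\tau^{-C}s)$.

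Fix $b$ so that these errors are below $2^{-\kappa N-1}$. Replace $1/D$ by $D/(D^2+4^{-j})$, with $j$ a large multiple of $N$, and use Step 1 with a large $\kappa'$. The family $\mc{G}$ consists of $D$ and the polynomials $h(u_{\mathbf a})$, $h\in\mc{H}_0$.
\end{proof}

\subsection{The lower approximation}\label{ssc:constr}

Smooth the penalized recourse function by
\[
\tilde Q(\tau,x,\xi)\coloneqq\int_{[0,1]^{n_1+n_0}}Q_\tau\big((x,\xi)+\tau^5t\big)\,{\tt d}t .
\]
On bounded sets $|\tilde Q-Q_\tau|=O(\tau^3)$. The gradient of $\tilde Q$ in $(x,\xi)$ is the average of the almost everywhere defined semialgebraic gradient of $Q_\tau$. Its components are also difference quotients of averages over faces, so it is $O(\tau^{-7})$-Lipschitz.

Let $\psi_i$ be the mean of $\tilde Q$ over $\xi_{i+1},\ldots,\xi_{n_0}\in[0,1]$, so that $\psi_{n_0}=\tilde Q$ and $\psi_0$ depends only on $(\tau,x)$. Let $W_i$ be the antiderivative of $\psi_i-\psi_{i-1}$ in $\xi_i$ that vanishes at $\xi_i=0$. Then $W_i$ also vanishes at $\xi_i=1$, and $\tilde Q=\psi_0+\dv W$. By Lemma~\ref{lem:pen}, after decreasing $a$,
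\begin{equation}\label{eq:psi0}
\psi_0\ge f^*-2^{-aN}\quad\text{on }\Omega_N .
\end{equation}
Next put $s_0=\max\{G_\tau-Q_\tau,0\}^{1/2}$ and $s_i=(g_i)_-/\tau$ for $i\ge1$. For $|y|\le R$ we have
\[
G-Q_\tau=\sum_{i=0}^mg_is_i^2 .
\]

Fix $\kappa\ge5$. Proposition~\ref{prop:rat} gives rational approximants $p(\tau,x)$ of $\psi_0$ and $r_i(\tau,w)$ of $s_i$. It also gives approximants $\hat W_i(\tau,x,\xi)$ of $W_i$, together with their gradients. Put
\[
V_i=\hat W_i-(1-\xi_i)\hat W_i|_{\xi_i=0}-\xi_i\hat W_i|_{\xi_i=1}.
\]
This restores the boundary conditions in \eqref{eq:form} and changes the divergence by $O(2^{-\kappa N})$. Since $|s_i|=O(2^N)$ on $\Omega_N$, we get
\begin{equation}\label{eq:res}
|p-\psi_0|\le2^{-\kappa N},\qquad
e\coloneqq G-p-\dv V-\sum_{i=0}^mg_ir_i^2=O(2^{-3N})\qquad\text{on }\Omega_N .
\end{equation}
The functions $p,V_i,r_i,e$ are $\mc{G}$-rational for one family $\mc{G}$ that does not depend on $N$.

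\begin{theorem}\label{thm:approx}
Under Assumption~\ref{ass}, for every small $\eps>0$ there is a function \eqref{eq:form}, with $p$ and $V$ of degree $O(\log^2(1/\eps))$, such that
\[
p+\dv V\le Q\ \text{ on }X\times S,\qquad p\ge f^*-\eps\ \text{ on }X .
\]
Here $X$ is taken inside the ball $\|x\|\le R_0$, outside of which $f=+\infty$.
\end{theorem}

\begin{proof}
Set $\tau=2^{-N}$ in \eqref{eq:res} and replace $p$ by $p-2^{-N}$. Since all $g_i\ge0$ on $K$, the first inequality holds. The second follows from \eqref{eq:psi0} for a suitable $N=O(\log(1/\eps))$.
\end{proof}

\section{A Semidefinite Hierarchy for Two-Stage SPs}\label{sc:alg}

\subsection{The hierarchy and its rate}

Fix a list $h_1,h_2,\ldots$ that contains every polynomial of $\Z[\tau,\tau',w]$, with $\deg h_r\le r$. Define
\[
D_k(w)\coloneqq\prod_{r=1}^k\ \prod_{i,i',j=0}^k\Big(h_r(2^{-i},2^{-i'},w)^2+4^{-j}\Big)^k
\]
and
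\[
\mc{R}_k\coloneqq\{P/D_k:\ P\in\re[w],\ \deg P\le\deg D_k+k\}.
\]
The denominators $D_k$ are positive, have degree $O(k^6)$, and do not depend on the instance. The spaces $\mc{R}_k$ are nested, and products of two elements of $\mc{R}_k$ lie in $\mc{R}_{2k}$. Let $\mc{Q}_k$ be the cone of functions $\sum_{i=0}^mg_i\sigma_i$, where each $\sigma_i$ is a sum of squares of elements of $\mc{R}_k$. The $k$th relaxation is
\begin{equation}\label{eq:sdp}
\left\{\begin{array}{rl}
\gamma_k\coloneqq\sup\limits_{\gamma,\sigma,V}&\gamma\\
\text{s.t.}&\sigma(x)\,(f_1+F-\gamma)-\dv V\in\mc{Q}_k,\\
&\sigma\in1+\Sigma[x]_{2k},\quad V\in\mc{R}_k^{n_0},\quad\nabla_yV=0,\\
&V_i|_{\xi_i=0}=V_i|_{\xi_i=1}=0\quad(1\le i\le n_0).
\end{array}\right.
\end{equation}
For fixed $\gamma$, clearing the denominator $D_k^2$ turns the constraints into a semidefinite feasibility problem of size polynomial in $k$. The unknown multiplier $\sigma$ does not destroy convexity because it depends on $x$ only, and so can be absorbed into $V$. A multiplier depending on $\xi$ or $y$ could not be absorbed in this way. This is why the other denominators are prescribed.

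\begin{prop}\label{prop:valid}
For every $k$ we have $\gamma_k\le\gamma_{k+1}\le f^*$, and every $\gamma<\gamma_k$ is feasible for \eqref{eq:sdp}.
\end{prop}

\begin{proof}
Let $(\gamma,\sigma,V)$ be feasible and let $f(x)<\infty$. Evaluating the first constraint at a second-stage minimizer gives $\sigma(x)(Q(x,\xi)-\gamma)\ge\dv V(x,\xi)$ for all $\xi\in S$. The right side has mean zero and $\sigma(x)>0$, so $f(x)\ge\gamma$. The other assertions hold because the feasible sets are nested and $\sigma\in\mc{Q}_k$.
\end{proof}

\begin{algorithm}\label{alg}
Choose a level $k$ and a tolerance $\eps>0$.
\begin{description}
\item[Step 0 (Initialization):] Choose $\gamma^+>\max\{|G(w)|:\|w\|\le R_0\}$, for instance from the coefficients of $G$. Put $\gamma^-=-\gamma^+$.
\item[Step 1 (Feasibility Test):] Let $\gamma=(\gamma^-+\gamma^+)/2$. If the constraints of \eqref{eq:sdp} are feasible for this $\gamma$, put $\gamma^-=\gamma$. Otherwise put $\gamma^+=\gamma$.
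\item[Step 2 (Termination Check):] If $\gamma^+-\gamma^-\le\eps/2$, output $\gamma^-$. Otherwise return to Step~1.
\end{description}
\end{algorithm}

By Proposition~\ref{prop:valid}, the output is a lower bound for $f^*$ at every level.

\begin{theorem}\label{thm:main}
For every two-stage SP satisfying Assumption~\ref{ass}, there are $\alpha>0$ and $k_0$ such that
\[
0\le f^*-\gamma_k\le\exp(-k^{\alpha})\qquad\text{for all }k\ge k_0 .
\]
Hence Algorithm~\ref{alg}, run at a level polynomial in $\log(1/\eps)$, outputs a lower bound within $\eps$ of $f^*$. It solves $O(\log(1/\eps))$ semidefinite programs, each of size polynomial in $\log(1/\eps)$.
\end{theorem}

The proof shows more. For each instance there is a finite set of polynomials, independent of $\eps$, such that the theorem holds for any list $(h_r)$ containing this set. The complete list serves only to make the hierarchy independent of the instance.

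\subsection{Other distributions}\label{ssc:dens}

Suppose $\xi$ is supported on $S'=\{\xi\in[0,1]^{n_0}:g_{0,i}(\xi)\ge0\}$, where the $g_{0,i}$ are nonzero. Suppose its density is a constant multiple of a polynomial $\varrho(x,\xi)$, and all these polynomials have rational coefficients.

Add a second-stage variable $y_0\in\{0,1\}$ and a vector $t$ in the standard simplex. Multiply the $g_{0,i}$ and the second-stage constraints by $y_0$. Impose $(1-y_0)\sum_it_ig_{0,i}\le0$ and a larger ball constraint, and use the total cost $y_0\varrho\,(f_1+F)$. For almost every $\xi$ in the cube, the constraints force $y_0=1$ on $S'$ and $y_0=0$ off $S'$. So the new objective under the uniform law is a positive constant multiple of the old one. Theorem~\ref{thm:main} therefore covers these distributions, including the decision-dependent ones.

\section{Sum-of-Squares Certificates}\label{sc:sos}

To prove Theorem~\ref{thm:main} we must certify that the residual $e$ in \eqref{eq:res} is small and that $p$ is nearly at least $f^*$. A coefficient estimate does not suffice for the first task, because the denominator of $e$ can vary by a factor far larger than $1/\sup|e|$. We instead split the domain into $\poly$ cases and work in a chart in each case.

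\subsection{Short certificates}

Let $\mc{T}$ be a list of boundedly many polynomials of polynomial size. We write $\mc{T}\vdash A$ if
\[
A=\sum_{J\subseteq\mc{T}}\sigma_J\prod_{t\in J}t
\]
with SOS polynomials $\sigma_J$ of polynomial size. Such certificates can be added and multiplied $\poly$ times, and polynomials of polynomial size can be substituted into them. When $\mc{T}$ is understood, $[A]\le\lambda$ means $\mc{T}\vdash\lambda+A$ and $\mc{T}\vdash\lambda-A$. For vectors this is meant componentwise.

\begin{lemma}\label{lem:rules}
Assume that all polynomials below have polynomial size and boundedly many variables, and that $2^{-\poly}\le\lambda,\lambda_i\le2^{\poly}$.
\begin{itemize}
\item[(a)] $[A]\le\lambda$ if and only if $\mc{T}\vdash\lambda^2-A^2$.
\item[(b)] If $[A_i]\le\lambda_i$ and $\Phi=\sum_\beta\Phi_\beta v^\beta$, then $[\Phi(A_1,A_2,\ldots)]\le\sum_\beta|\Phi_\beta|\prod_i\lambda_i^{\beta_i}$. In particular, if $g_1\in\mc{T}$, then $[A]\le2^{\poly}$ for every $A\in\re[w]$ of polynomial size.
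\item[(c)] If $|\Phi|\le\lambda$ on $[-1,1]^\ell$ and $\mc{T}=\{1-v_i^2\}_{i\le\ell}$, then $[\Phi]\le2^\ell(1+\deg\Phi)^\ell\lambda$.
\item[(d)] Suppose the members of $\mc{T}$ have bounded degree and rational coefficients of bit size $\poly$, and the system $\mc{T}\ge0$ has no real solution. Then $\mc{T}\vdash A$ for every $A$ of polynomial size.
\end{itemize}
\end{lemma}

\begin{proof}
Parts (a) and (b) follow from $\lambda^2-A^2=(\lambda+A)(\lambda-A)$ and the identities
\[
2\lambda(\lambda\pm A)=(\lambda\pm A)^2+\lambda^2-A^2,
\]
\[
2(\lambda_1\lambda_2\pm A_1A_2)=(\lambda_1+A_1)(\lambda_2\pm A_2)+(\lambda_1-A_1)(\lambda_2\mp A_2).
\]

Part (c) is standard; see for example \cite{GKV}. The Chebyshev polynomials satisfy $1-T_j^2=(1-t^2)U_{j-1}^2$, so $[\prod_iT_{\beta_i}(v_i)]\le1$. The Chebyshev coefficients of $\Phi$ are at most $2^\ell\lambda$ in absolute value.

For (d), Stengle's Positivstellensatz \cite{Stengle} represents $-1$ in the preordering of $\mc{T}$. The degrees can be bounded in terms of the number of variables and the number and degrees of the members of $\mc{T}$ \cite{LPR}. The coefficients of the squared polynomials thus solve a system with boundedly many unknowns and equations, of bounded degree and bit size $\poly$. Such a system has a real solution of norm at most $2^{\poly}$ \cite[Chapter 13]{BPR}. So $\mc{T}\vdash-1$, and we conclude with $4A=(A+1)^2-(A-1)^2$.
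\end{proof}

For a function $A(w)$ depending on $N$, write $A\in\mc{C}$ if $A=\sigma_0+g_1\sigma_1$, where $\sigma_0,\sigma_1$ are sums of squares of elements of $\mc{R}_k$ for some $k=\poly$. The class $\mc{C}$ is closed under sums and products. When the variables are only $x$, we use $R_0^2-\|x\|^2$ in place of $g_1$. This is harmless, since it is $g_1$ plus a sum of squares.

The next lemma shows that the prescribed denominators allow proofs by cases. We use the set $\Lambda$ and the polynomials $q_c$ defined before Lemma~\ref{lem:pu}, with $L$ and $1/\eta$ of size $\poly$.

\begin{lemma}\label{lem:cases}
Let $\mc{H}$ be a fixed finite subset of $\Z[\tau,\tau',w]$, evaluated at $\tau=2^{-i}$ and $\tau'=2^{-i'}$ with $i,i'=\poly$. For each tuple $\mathbf c=(c_h)_{h\in\mc{H}}$ in $\Lambda\cup\{0\}$, let
\[
\mc{T}_{\mathbf c}=\{g_1\}\cup\{q_{c_h}(h):h\in\mc{H}\}.
\]
If $\mc{T}_{\mathbf c}\vdash A-1$ for all $\mathbf c$, with uniform size bounds, then $A\in\mc{C}$.
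\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:pu} with an $M=\poly$ to be chosen. The univariate functions
\[
\omega_c,\qquad1-\omega_c,\qquad\omega_cq_c+C2^{-M}(1+t^2)^2
\]
are nonnegative on $\re$. A nonnegative univariate fraction $P/E=PE/E^2$ is a sum of two squares with denominator $E$. So these functions belong to $\mc{C}$ after the substitution $t=h$. In particular, if $\omega$ is a product of boundedly many factors $\omega_{c_h}(h)$, then $\omega$ and $1-\omega$ lie in $\mc{C}$.

Multiply the certificate for $\mathbf c$ by $\omega_{\mathbf c}=\prod_h\omega_{c_h}(h)$. Replace each factor $(\omega_{c_h}q_{c_h})(h)$ by $(\omega_{c_h}q_{c_h})(h)+C2^{-M}(1+h^2)^2$. The result lies in $\mc{C}$. It differs from $\omega_{\mathbf c}(A-1)$ by boundedly many terms $2^{-M}\omega P$, with $\omega$ as above and $P$ a polynomial whose size is bounded independently of $M$.

By Lemma~\ref{lem:rules}(b), there is $Z=2^{\poly}$, independent of $M$, with $Z\pm P\in\mc{C}$. Then
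\[
Z\pm\omega P=Z(1-\omega)+\omega(Z\pm P)\in\mc{C}.
\]
Summing over the $\poly$ tuples $\mathbf c$ gives $A-1+\poly\cdot Z2^{-M}\in\mc{C}$. Choose $M$ so that the last term is at most $1$.
\end{proof}

\subsection{From analytic certificates to exact certificates}

\begin{prop}\label{prop:crit}
Let $\mc{G}$ be a fixed family, let $\eta=N^{-3}$, and let $A\in\re[u]$ have polynomial size. Suppose that for each point $u_0$ that is good for $\mc{G}$,
\begin{equation}\label{eq:hyp}
\Big|\Big(\sum_ja_j^2\Big)A-\lambda-\sum_jb_j^2\Big|\le2^{-N}\lambda\quad\text{on }U(u_0,\eta)\cap\Omega_N .
\end{equation}
Here $2^{-\poly}\le\lambda\le2^{\poly}$, and the boundedly many functions $a_j,b_j$ are $(\eta,2^{\poly})$-analytic at $u_0$, with bounds uniform in $u_0$. Then there is a polynomial $\sigma(w)$ of degree $\poly$, equal to $1$ plus a sum of squares, such that $\sigma\cdot A(2^{-N},\cdot)\in\mc{C}$. If $\sum_ja_j^2=1$ for every $u_0$, we can take $\sigma=1$.
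\end{prop}

\begin{proof}
\emph{Step 1: the cases.} Take a resolution for $\mc{G}$, and let $\Pi$ be the product of the members of $\mc{G}^+$. Let $s=2^{-M_1}$, where $M_1=\poly$ will be chosen in terms of the bounds in the hypothesis only. Put $u=(2^{-N},w)$ and $u_{\mathbf a}=(2^{-N},w+s\mathbf a)$, where $\mathbf a$ ranges over the grid $\{0,\ldots,\deg_w\Pi\}^{\ell-1}$.

The first inequality in \eqref{eq:grid} holds for any $s>0$. Hence there is $\delta=2^{-L}$, with $L=\poly$, such that each $w$ with $g_1(w)\ge0$ has a grid point $\mathbf a$ satisfying
\begin{equation}\label{eq:away}
|h(u_{\mathbf a})|>\delta\quad\text{for all }h\in\mc{G}^+ .
\end{equation}
We apply Lemma~\ref{lem:cases} to the fixed set of polynomials $h(\tau,w+\tau'\mathbf a)$, $h\in\mc{G}^+$, at $(\tau,\tau')=(2^{-N},s)$. We use this $\delta$, the relative width $\eta'=N^{-4}$, and a constant $C_0$ exceeding the absolute values of these polynomials on the ball. Cases without real solutions are settled by Lemma~\ref{lem:rules}(d).

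Fix a case $\mc{T}$ with a real solution $w_*$. Choose $\mathbf a$ as in \eqref{eq:away} for $w_*$, and put $u_0=(2^{-N},w_*+s\mathbf a)$. This point is good for $\mc{G}$. None of the polynomials $h(u_{\mathbf a})$ is assigned the index $0$ in $\mc{T}$. Therefore
\begin{equation}\label{eq:rel}
[\,h(u_{\mathbf a})/h(u_0)-1\,]\le3\eta'\qquad(h\in\mc{G}^+).
\end{equation}
Choose a chart in which $c=z(u_0)$ satisfies $|c-o|<\rho/4$. For $v\in\mathbb{C}^\ell$ near the unit cube, put
\[
\beta(v)=\tilde\pi\big((c_i(1+10\eta'v_i))_{i\le\ell}\big).
\]
Let $\pi_M$ be the Taylor polynomial of $\tilde\pi$ at $o$ of degree $M$, and define $\beta_M$ in the same way from $\pi_M$. The number $M=\poly$ is chosen after $M_1$ and $L$.

\emph{Step 2: the parametrization has a short certificate.} We construct a polynomial map $\hat v(w)$ of polynomial size with
\begin{equation}\label{eq:param}
[\hat v]\le1,\qquad[\,u_{\mathbf a}-\beta_M(\hat v)\,]\le2^{O(L)-M}.
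\end{equation}
Recall that $z_i=h_i/h_i'$ in the chosen chart, and define
\[
\iota_i=\frac1{h_i'(u_0)}\sum_{j<M}\Big(1-\frac{h_i'(u_{\mathbf a})}{h_i'(u_0)}\Big)^j,\qquad\hat z_i=h_i(u_{\mathbf a})\,\iota_i .
\]
By \eqref{eq:rel} and Lemma~\ref{lem:rules}(b),
\[
[\iota_i]\le2^{L+1},\qquad[1-\iota_ih_i'(u_{\mathbf a})]\le2^{-M},\qquad[\hat z_i/c_i-1]\le10\eta',\qquad[\hat z-o]\le\rho .
\]
Put $\hat v_i=(\hat z_i/c_i-1)/(10\eta')$ for $i\le\ell$. Then $[\hat v]\le1$ and $\beta_M(\hat v)=\pi_M(\hat z')$.

Let $E(u,z)$ be a fixed polynomial with $E(u,z(u))=0$ as a rational function. Regard the $\iota_i$ for a moment as indeterminates. The quotient of $\re[u,\iota]$ by the relations $1-\iota_ih_i'$ is a subring of $\re(u)$. So $E(u,(h_i\iota_i)_i)$ is a fixed polynomial combination of the $1-\iota_ih_i'$. It follows that
\[
[E(u_{\mathbf a},\hat z)]\le2^{O(L)-M}.
\]
This applies to the components of $u-\pi(z)$ and to generators $E_j(z)$ of the ideal of the chart.

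The chart is smooth at $o$, so the $E_j$ generate the ideal of analytic germs that vanish on it. Hence
\[
\pi(z)-\tilde\pi(z')=\sum_jP_j(z)E_j(z)
\]
for convergent real power series $P_j$ at $o$. We count these among the series used to choose $\rho$. Let $P_{j,M}$ be their Taylor polynomials of degree $M$. For a polynomial $\Phi=\sum_\nu\Phi_\nu(z-o)^\nu$, use the norm $\sum_\nu|\Phi_\nu|\rho^{\nu_1+\cdots+\nu_{\ell'}}$. By Cauchy's estimates, the $P_{j,M}$ have bounded norm, and $\pi-\pi_M-\sum_jP_{j,M}E_j$ has norm $O(2^{-M})$. Substituting $\hat z$ and using Lemma~\ref{lem:rules}(b) proves \eqref{eq:param}.

\emph{Step 3: the certificate in the chart.} Each $h\in\mc{G}$ is a monomial times a unit. Thus $h(\beta(v))/h(u_0)=1+O(\eta')$ for complex $|v|\le3$. Since $\eta'=\eta/N$, the functions $a_j$ and $b_j$ pull back to holomorphic functions on this polydisc, bounded by $2^{\poly}$. Moreover, $\beta$ maps the real cube $[-1,1]^\ell$ into $U(u_0,\eta)\cap\Omega_N$.

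Replace the pulled back functions by their Taylor polynomials of degree $M$. Let $\Phi(v)$ be the sum of the squares of those coming from the $a_j$, and $\Psi(v)$ the corresponding sum for the $b_j$. For a large enough $M=\poly$, \eqref{eq:hyp} gives
\[
|\Phi\cdot(A\circ\beta_M)-\lambda-\Psi|\le2^{1-N}\lambda\quad\text{on }[-1,1]^\ell .
\]
The polynomial on the left has degree $\poly$, and $\poly\cdot2^{1-N}\le1/2$. By Lemma~\ref{lem:rules}(c) and \eqref{eq:param},
\[
\mc{T}\vdash\Phi(\hat v)\,A(\beta_M(\hat v))-\lambda/2 .
\]
By Lemma~\ref{lem:rules}(b) and \eqref{eq:param},
\[
\big[\Phi(\hat v)\big(A(\beta_M(\hat v))-A(u)\big)\big]\le Z\,(s+2^{O(L)-M}).
\]
Here $Z=2^{\poly}$ depends only on the size of $A$ and the bound on the $a_j$, because Cauchy's estimates bound the sum of the absolute values of the coefficients of $\Phi$ independently of $M$. Choose $M_1$, and then $M$, so that the right side is at most $\lambda/4$. We obtain
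\begin{equation}\label{eq:case}
\mc{T}\vdash\Phi(\hat v)\,A(u)-\lambda/4 .
\end{equation}

\emph{Step 4: combining the cases.} If $\sum_ja_j^2=1$ throughout, take $\Phi=1$. Then \eqref{eq:case} gives $\mc{T}\vdash Z'A-1$ in all cases, for one constant $Z'=2^{\poly}$. Lemma~\ref{lem:cases} gives $A\in\mc{C}$.

In general, $[A]\le2^{\poly}$. So \eqref{eq:case} gives $\mc{T}\vdash\sigma_{\mc{T}}A-1$ for $\sigma_{\mc{T}}=1+Z'\Phi(\hat v)$ and a large $Z'=2^{\poly}$. Let $\sigma$ be the product of the $\sigma_{\mc{T}}$ over the $\poly$ cases that have real solutions. It has polynomial size. Both $\sigma$ and each $\sigma/\sigma_{\mc{T}}$ equal $1$ plus a sum of squares. Hence $\mc{T}\vdash\sigma A-1$ in every case, and Lemma~\ref{lem:cases} applies.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Let $\psi_0(\tau,x)$ be as in Section~\ref{ssc:constr}. Apply Lemma~\ref{lem:local} to it, and denote the resulting family and constant by $\mc{H}_0$ and $C_2$. Then fix $\kappa=3C_2+5$ and take $p,V,r_i,e$ as in \eqref{eq:res}.

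We use the following observation twice. Let $E$ be a product of $O(N^2)$ factors $h^2+4^{-j}$, with $j=O(N)$ and $h$ in a fixed family, and let $u_0$ be a good point. The substitution $h=h(u_0)(1+\mathbf v_h)$ changes each factor by a ratio $1+O(|\mathbf v|)$. So, as a function of $\mathbf v$,
\begin{equation}\label{eq:E}
E/E(u_0)=1+O(1/N)\quad\text{for complex }|\mathbf v|\le2N^{-3},
\end{equation}
and $2^{-\poly}\le E(u_0)\le2^{\poly}$.

\emph{The residual.} Write $e=P/E^2$ with $E$ of this form, and let $A=2^{-N}E^2+P$. At a good point put
\[
\lambda=2^{-N-1}E(u_0)^2,\qquad b=(2^{-N}E^2-\lambda)^{1/2}.
\]
By \eqref{eq:E}, $b$ is $(N^{-3},2^{\poly})$-analytic. By \eqref{eq:res}, on $U(u_0,N^{-3})\cap\Omega_N$,
\[
|A-\lambda-b^2|=|P|\le C2^{-3N}E^2\le2^{-N}\lambda .
\]
Proposition~\ref{prop:crit} applies with $\sigma=1$. Dividing by $E^2$, we get at $\tau=2^{-N}$
\begin{equation}\label{eq:c1}
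e+2^{-N}\in\mc{C}.
\end{equation}

\emph{The first stage.} Now use only the variables $(\tau,x)$. Let $\bar\gamma=f^*-2^{-aN}$. Write $p=P/E^2$, with new $P$ and $E$, and let $A=E^2(p-\bar\gamma+2^{-N})$. Take the family consisting of $\mc{H}_0$ and the polynomials that occur in $E$. By \eqref{eq:psi0}, Lemma~\ref{lem:local}(b) gives $a_j,b_j,\lambda$ at each good point. By \eqref{eq:E}, the functions $a_j/E$ are $(N^{-3},2^{\poly})$-analytic. Moreover,
\[
\Big|\sum_j(a_j/E)^2A-\lambda-\sum_jb_j^2\Big|=|p-\psi_0|\sum_ja_j^2\le C_22^{(2C_2-\kappa)N}\le2^{-N}\lambda .
\]
Proposition~\ref{prop:crit} gives a polynomial $\sigma(x)$ of degree $\poly$, equal to $1$ plus a sum of squares, such that at $\tau=2^{-N}$
\begin{equation}\label{eq:c2}
\sigma\,(p-\bar\gamma+2^{-N})\in\mc{C}.
\end{equation}

\emph{Conclusion.} Set $\tau=2^{-N}$ and $\gamma=\bar\gamma-2^{1-N}$. Since $\sigma$ depends only on $x$, the definition of $e$ gives
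\[
\sigma(G-\gamma)-\dv(\sigma V)=\sigma\sum_{i=0}^mg_ir_i^2+\sigma\,(e+2^{-N})+\sigma\,(p-\bar\gamma+2^{-N}).
\]
All denominators come from a finite set of integer polynomials that does not depend on $N$. By \eqref{eq:c1} and \eqref{eq:c2}, the triple $(\gamma,\sigma,\sigma V)$ is feasible for \eqref{eq:sdp} whenever $k\ge N^{C}$ and $N$ is large. Taking $N=\lfloor k^{1/C}\rfloor$, we obtain
\[
f^*-\gamma_k\le2^{-aN}+2^{1-N}.
\]
Together with Proposition~\ref{prop:valid}, this proves the rate for every $\alpha<1/C$. The output of Algorithm~\ref{alg} lies in $[\gamma_k-\eps/2,f^*]$, which gives the remaining assertions. \qed

\section{Examples and Lower Bounds}\label{sc:ex}

In both examples $\xi$ is uniform on $[0,1]$, and a redundant ball constraint is understood. The first example shows that polynomials do not suffice, even with a multiplier in $x$ and with every polynomial correction of mean zero.

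\begin{example}\label{ex:poly}
Let $X=[-1/4,1/4]$, $f_1(x)=-x$, $\zeta=2\xi-1$, and
\[
f_2(x,\xi)=\min\{y:\ 0\le y\le1,\ (1-y)(\zeta^2-x)\ge0\}.
\]
The minimizer $y^*(x,\xi)$ is $1$ if $\zeta^2<x$ and $0$ otherwise. Thus $f(x)=\sqrt{\max\{x,0\}}-x$ and $f^*=0$.

Let $k\ge2$ be even. Let $q(x,y,\xi)$ be any polynomial of degree less than $2k$ in $\xi$ such that
\begin{equation}\label{eq:null}
\mathbb{E}_\mu[q(x,y^*(x,\xi),\xi)]=0\quad\text{for all }x\in X .
\end{equation}
Suppose that $\sigma(x)(G-\gamma)-q\ge0$ on $K$ for some $\sigma>0$. We claim that
\[
f^*-\gamma\ge(2k+1)^{-2}.
\]
The bounds of \cite{ZCN} have this form, with $\sigma=1$ and $q=p-\mathbb{E}_\mu[p]$. So do the bounds obtained by adding polynomial Stokes identities that are valid for all $x\in X$.

To prove the claim, note that \eqref{eq:null} gives $\int_0^1q(x,0,\xi)\,{\tt d}\xi=0$ for $-1/4\le x\le0$. The integral is a polynomial in $x$, so it vanishes for all $x$. By Bruns' inequalities \cite[Theorem 6.21.2]{Szego}, the $k$ Gauss--Legendre nodes satisfy
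\[
|\zeta_j|\ge\sin\frac{\pi}{2(2k+1)}\ge\frac1{2k+1}.
\]
Hence $y=0$ is feasible at every node when $x=(2k+1)^{-2}$. The quadrature rule has positive weights and is exact for $q(x,0,\cdot)$. Applying it to the assumed inequality gives $\sigma(x)(-x-\gamma)\ge0$, which is the claim.
\end{example}

The second example shows that the degree in Theorem~\ref{thm:approx} has the optimal order, for any choice of denominators.

\begin{example}\label{ex:rat}
Let $X=[0,1]$, $f_1=0$, and
\[
f_2(x,\xi)=\min\{y:\ 0\le y\le1,\ (1-y)(1-2\xi)\ge0\}.
\]
Then $Q$ is the indicator function of $\{\xi>1/2\}$, and $f^*=1/2$. Suppose that $p$ and $V$ satisfy the conclusion of Theorem~\ref{thm:approx}, and that $V$ has degree at most $d$ in $\xi$, where $d\ge4$. For fixed $x$, the function
\[
\max\{\xi-1/2,0\}-p(x)\,\xi-V(x,\xi)
\]
is nondecreasing on $[0,1]$. It equals $0$ at $\xi=0$ and $1/2-p(x)\le\eps$ at $\xi=1$. With $\zeta=2\xi-1$, this yields a rational function of degree at most $d+1$ that is within $4\eps$ of $|\zeta|$ on $[-1,1]$. Newman \cite{Newman} proved that such an error is at least $\frac12e^{-9\sqrt{d+1}}$. Hence $d=\Omega(\log^2(1/\eps))$.
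\end{example}

\section{Conclusions}\label{sc:con}

Rational lower approximations with prescribed denominators certify the global optimal value of every two-stage SP satisfying Assumption~\ref{ass} at a size polynomial in $\log(1/\eps)$. For polynomial lower approximations the size can be a power of $1/\eps$. The result holds when the recourse function is discontinuous or takes the value $+\infty$, and when the first-stage minimizers are singular or not isolated.

The result is asymptotic. With the complete list of integer polynomials, the threshold $k_0$ should be expected to be enormous, and we make no claim about practical performance. A practical method would choose a short list from the data, for instance from the equations along which the optimal second-stage decision switches. The hierarchy bounds the optimality gap of a candidate decision with known objective value, but we have not studied how to extract a decision from it. It also remains open whether $\alpha$ can be taken to depend only on the number of variables.

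\end{document}
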